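# Finite-Sample Limits on the Breakdown Point and Tail Performance of $l_1$-Type Regression Estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

He, Jurečková, Koenker and Portnoy (1988) tied the breakdown point of the $l_1$ regression estimator, and its tail performance under algebraically tailed errors, to an integer $m_*$ computed from the design. We ask how large $m_*$ can be at a fixed design with $n$ observations and $p$ parameters. Let $\kappa=0.2390\ldots$ be the known threshold for Gaussian designs. We prove that every design satisfies
$$m_*\le \kappa n-c\sqrt{np}+Cn/p,$$
and that some design satisfies the reverse inequality with other positive absolute constants.

Thus, for $n$ up to a small constant multiple of $p^3$, the best design falls short of $\kappa n$ by an amount of exact order $\sqrt{np}$. In that range random designs are optimal up to the constant in the second term. The sample size needed to reach $m_*\ge(\kappa-\eta)n$ has order $\min(p/\eta^2,p^3)$ for $0\le\eta\le0.2$.

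To within two observations, the same upper bound holds for every M-estimator with a fixed loss that is even and convex, or within a bounded distance of $|u|$. It limits both the number of outlying responses needed for breakdown and the tail performance under symmetric, algebraically tailed errors. Positive weights depending on the design are allowed.

## 1. Introduction

Jurečková (1981) proposed judging an estimator, at a fixed sample size, by how much faster its tails decay than those of one observation. He, Jurečková, Koenker and Portnoy (1988), hereafter HJKP, carried this idea to the linear model
$$y_i=x_i\cdot\beta+e_i,\qquad i=1,\dots,n.$$
The design $X$, with rows $x_i\in\mathbf R^p$, is fixed and has rank $p$. The errors are independent with a symmetric, absolutely continuous distribution $F$. For an estimator $T$, write $\underline B$ and $\overline B$ for the lower and upper limits, as $a\to\infty$, of
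$$B(a,T)=\frac{-\log P_\beta(\max_i|x_i\cdot(T-\beta)|>a)}{-\log(1-F(a))}.$$
The distribution $F$ is of Type II if $-\log(1-F(a))/\log a$ has a finite positive limit. Following Donoho and Huber (1983), let $m^*$ be the least number of responses whose replacement can make $T$ unbounded.

Let $m_*=m_*(X)$ be the largest $m$ such that
$$\sum_{i\in M}|x_i\cdot b|<\frac12\sum_{i=1}^n|x_i\cdot b|\qquad\text{whenever } b\ne0,\ |M|=m. \tag{1.1}$$
HJKP (Lemma 4.2 and Theorem 4.3) proved that the $l_1$ estimator has $m_*+1\le m^*\le m_*+2$, and that $\underline B\ge m_*+1$ for $F$ of Type II. How much these results can guarantee is therefore decided by
$$m(n,p)=\max\{m_*(X):X\text{ is } n\times p\text{ of rank }p\}.$$

Ellis and Morgenthaler (1992) considered the choice of design for high $l_1$ breakdown, and Giloni, Sengupta and Simonoff (2006) the choice of weights. The same quantity has an older history in geometry. For $k\ge1$, a $k$-neighborly centrally symmetric polytope of dimension $n-p$ with $2n$ vertices exists exactly when $k\le m(n,p)$; see Linial and Novik (2006, Lemma 3.1). Put
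$$t=\sqrt{2\log2},\qquad \kappa=P(|Z|>t)=0.2390\ldots,$$
where $Z$ is standard normal. Schneider (1975) showed that $\liminf_n m(n,p)/n\ge0.2390$ for each $p$. Dwork, McSherry and Talwar (2007) identified $\kappa$ as the threshold for Gaussian designs with $n/p$ large. Donoho (2006) gave lower bounds from random designs with $p$ proportional to $n$.

Published bounds that cover all designs are much weaker. McMullen and Shephard (1968) proved $m(n,p)\le(n-p+1)/3$ for $p\ge2$. Linial and Novik (2006) determined the order of $m(n,p)$ up to a constant factor. Novik (2017) surveys this work. Our main result gives the term that follows $\kappa n$.

**THEOREM 1.1.** *There are absolute constants $c,C>0$ such that, for all $n\ge p\ge1$,*
$$\kappa n-C\sqrt{np}+c\,\frac np\ \le\ m(n,p)\ \le\ \kappa n-c\sqrt{np}+C\,\frac np. \tag{1.2}$$

**COROLLARY.** *(i) There is an absolute $c_0>0$ such that $\kappa n-m(n,p)$ lies between two positive constant multiples of $\sqrt{np}$ whenever $p\le n\le c_0p^3$. This remains true if the designs are required to contain an intercept.*

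*(ii) For $0\le\eta\le0.2$, the least $n$ with $m(n,p)\ge(\kappa-\eta)n$ lies between two positive constant multiples of $\min(p/\eta^2,p^3)$.*

The next result transfers these bounds to estimators.

**THEOREM 1.2.** *Let $T$ minimize $\sum\pi_i\rho(y_i-x_i\cdot b)$, where the weights $\pi_i>0$ depend only on the design. Suppose that $\rho$ is even, convex and nonconstant, or that $|\rho(u)-|u||\le K$ for all $u$. Then $m^*\le m(n,p)+2$, and $\overline B\le m(n,p)+2$ for $F$ of Type II. At a design attaining $m(n,p)$, the $l_1$ estimator has $m^*\ge m(n,p)+1$ and, for such $F$, $\underline B\ge m(n,p)+1$.*

*Remarks.* The main point is the term $-c\sqrt{np}$ in the upper bound. The lower bound is a routine quantitative form of the spherical and Gaussian constructions cited above. For comparison, HJKP show that least median of squares has $\underline B\ge[n/2]-p+2$ in general position. With $p=\delta n$, $\delta$ small and $n$ large, that guarantee loses a fraction of order $\delta$ of the sample to the parameters. The estimators of Theorem 1.2 lose a fraction of order at least $\sqrt\delta$, whatever the design.

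Section 2 proves Theorem 1.2 and the lower bound. Section 3 tests (1.1) with a random $b$ drawn in two stages, where the covariance of the second stage depends on the outcome of the first. The test shows that a good design makes a certain random matrix small in trace norm. Section 4 shows that this requires many observations, and Section 5 concludes.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\langle z_i\rangle=n^{-1}\sum_i z_i$. For a matrix, $\|A\|$, $\|A\|_1$ and $\|A\|_2$ are the operator, trace and Frobenius norms. For a $p\times p$ matrix, $A^\circ=A-(\operatorname{tr}A/p)I$.

## 2. Tail Performance and the Choice of Design

*Proof of Theorem 1.2.* The last assertion is the result of HJKP quoted above. For the others, apply (1.1) to the design with rows $\pi_ix_i$. There are a vector $b_0\neq0$ and a set of at most $m(n,p)+1$ indices carrying at least half of $\sum\pi_i|v_i|$, where $v_i=x_i\cdot b_0$. Add one index with $v_i\ne0$ if the set carries exactly half, and drop the indices with $v_i=0$. This gives a set $M$ with $|M|\le m(n,p)+2$ and
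$$\gamma=\sum_{i\in M}\pi_i|v_i|-\sum_{i\notin M}\pi_i|v_i|>0.$$
Normalize so that $\max|v_i|=1$, and take $\beta=0$ without loss of generality. We claim that, for large $a$, the conditions
$$y_i\operatorname{sgn}v_i>3a\quad(i\in M),\qquad |y_i|\le a/2\quad(i\notin M) \tag{2.1}$$
force $\max_i|x_i\cdot T|>a$.

If not, replace $T$ by $T+ab_0/4$. For $i\in M$ the absolute residual falls by $a|v_i|/4$ and stays above $7a/4$. For $i\notin M$ it rises by at most $a|v_i|/4$ and does not exceed $7a/4$. The objective therefore falls by at least $\rho'_+(7a/4)\gamma a/4$ in the convex case, and by at least $\gamma a/4-2K\sum\pi_i$ in the other. Both amounts are positive for large $a$, a contradiction.

The claim gives $m^*\le|M|$. For large $a$, the event (2.1) has probability at least $\frac12(1-F(3a))^{|M|}$. Hence $\overline B\le|M|$ for $F$ of Type II. ■

We next remove the sets $M$ from (1.1). Define
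$$\phi(x)=\big|\,|x|/t-1\,\big|.$$

**LEMMA 2.1.** *An integer $m$ with $1\le m\le n$ satisfies $m\le m_*$ if and only if, for every $b\ne0$, there is $s>0$ with $\langle\phi(s\,x_i\cdot b)\rangle<1-2m/n$.*

*Proof.* Let $v_i=x_i\cdot b$, and let $M$ index the $m$ largest $|v_i|$. For $\tau>0$,
$$\sum_i\big||v_i|-\tau\big|\ \ge\ \sum_{i\in M}|v_i|-\sum_{i\notin M}|v_i|+(n-2m)\tau.$$
Equality holds when $\tau$ is the $m$th largest $|v_i|$, which is positive under (1.1). Divide by $n\tau$ and put $s=t/\tau$. ■

Let $\Psi(w)=E\phi(wZ)$. Then
$$\Psi'(w)=t^{-1}\sqrt{2/\pi}\,\big(2e^{-t^2/(2w^2)}-1\big).$$
So $\Psi$ is strictly convex on $[0,\infty)$, with $\Psi'(1)=0$ and $\Psi''(1)>0$. Its minimum is
$$J=\Psi(1)=\Psi'(1)-E\operatorname{sgn}(|Z|-t)=1-2\kappa.$$
More generally, if $Y\ge0$ has a finite mean and a continuous density $f$, then
$$\frac{d^2}{ds^2}E|sY/\tau-1|=2\tau s^{-3}f(\tau/s). \tag{2.2}$$

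**THEOREM 2.1.** *For all $n\ge p\ge1$, some design has $m_*\ge\kappa n+cn/p-C\sqrt{np}$, and some design with an intercept has $m_*\ge\kappa n-C\sqrt{np}$.*

*Proof.* Take independent, identically distributed rows with $Ex_ix_i^\top=I$. Let $\mathcal B\subset\mathbf R^p\setminus\{0\}$ meet every ray from the origin and lie in the ball of radius $C$. Symmetrization and the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12) give, with independent random signs,
$$E\sup_{b\in\mathcal B}\big(\langle\phi(x_i\cdot b)\rangle-E\phi(x_1\cdot b)\big)\le C\,E|\langle\pm x_i\rangle|\le C\sqrt{p/n}.$$
Both models below have rank $p$ almost surely. By Lemma 2.1, some realization satisfies
$$m_*\ge\frac n2\Big(1-\sup_{b\in\mathcal B}E\phi(x_1\cdot b)\Big)-C\sqrt{np}. \tag{2.3}$$

First let the rows be uniform on the sphere of radius $\sqrt p$, and let $\xi$ be one coordinate. The function $\Psi^{(p)}(r)=E\phi(r\xi)$ is convex. With an independent $R=(\chi^2_p/p)^{1/2}$, the product $R\xi$ is standard normal, so $E\Psi^{(p)}(R)=J$. For large $p$, (2.2) shows that the second derivative of $\Psi^{(p)}$ is at least $c$ on $[1/2,2]$. Also $ER\to1$, and $\sqrt p(R-ER)$ has a nondegenerate normal limit. Hence
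$$J\ge\Psi^{(p)}(ER)+c\,E\min\{(R-ER)^2,1/16\}\ge\Psi^{(p)}(ER)+c/p.$$
For each of the finitely many remaining $p$ we have $\min\Psi^{(p)}<J$, because $\Psi^{(p)}$ is nonconstant and $R$ has a positive density. Taking $\mathcal B$ to be a sphere of suitable radius in (2.3) proves the first assertion.

For the second, let each row consist of a 1 followed by $p-1$ independent standard normal variables. Put $\mathcal B=\{b:E|x_1\cdot b|=E|Z|\}$. For $b\in\mathcal B$ and $Y=|x_1\cdot b|$, we claim that $Ek(Y)\le Ek(|Z|)$ for every convex $k$ on $[0,\infty)$.

If $Y$ is constant, this is Jensen's inequality. Otherwise the logarithm of the density ratio of $Y$ to $|Z|$ has the form $\alpha_0+\alpha_1x^2+\log\cosh(\alpha_2x)$, which is concave in $x^2$. Unless the two laws coincide, the density of $Y$ is therefore the larger one exactly on an interval. This interval is bounded because the means agree. Subtracting from $k$ its chord over the interval proves the claim.

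Consequently $E\phi(Y)\le J$ and $|b|^2=EY^2\le1$, and (2.3) applies. ■

## 3. Properties of Nearly Optimal Designs

Call a design *isotropic* if
$$x_i=w_iu_i,\qquad w_i>0,\qquad |u_i|=1,\qquad\langle u_iu_i^\top\rangle=I/p.$$
The general case will be reduced to this one at the end of Section 4. In this section the design is isotropic, $m_*\ge1$, and
$$\Delta=1-2m_*/n,\qquad \epsilon=\max(\Delta-J,\,1/p).$$
Note that $\Delta>0$ and $\Delta-J=2(\kappa-m_*/n)$. Let $\gamma_v$ be the $N(0,v)$ density, and set
$$h_0(x)=t^{-1}\big[\gamma_{3/4}(x/2-t)+\gamma_{3/4}(x/2+t)-\gamma_{3/4}(x/2)\big].$$

**THEOREM 3.1.** *There is an absolute $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, then*

*(i) $\Delta\ge J-C/p$;*

*(ii) $\langle(u_i^\top Au_i-\operatorname{tr}A/p)^2\rangle\le C\epsilon$ for every symmetric $A$ with $\|A\|\le1$;*

*(iii) $E\|\langle h_0(u_i\cdot g)u_iu_i^\top\rangle^\circ\|_1\le C\epsilon$, where $g\sim N(0,I)$.*

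There are two obstacles. The lengths $w_i$ are arbitrary, and the scale $s$ in Lemma 2.1 depends on $b$. We handle both with the following standard variance estimate.

**LEMMA 3.1.** *If $b\sim N(\mu,\Sigma)$ with $I/8\preceq\Sigma\preceq8I$, then for any square integrable functions $f_i$,*
$$\operatorname{Var}\langle f_i(u_i\cdot b)\rangle\le\frac{64}p\,\langle\operatorname{Var}f_i(u_i\cdot b)\rangle.$$

*Proof.* By isotropy, the correlation matrix $R$ of the variables $u_i\cdot b$ has norm at most $64n/p$. The entrywise product of $\|R\|I-R$ with any correlation matrix is positive semidefinite. Hence every entrywise power $(R_{ij}^\ell)$, $\ell\ge1$, obeys the same norm bound. Expand each $f_i$ in normalized Hermite polynomials of its standardized argument, with coefficients $c_{i\ell}$. The variance is $n^{-2}\sum_{\ell\ge1}\sum_{i,j}c_{i\ell}c_{j\ell}R_{ij}^\ell$, and the result follows. ■

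**LEMMA 3.2.** *Let $0<\delta<1$. If $\epsilon$ is small enough in terms of $\delta$, then after multiplying all the $w_i$ by a common positive factor,*
$$|w_i-1|\le\delta\quad\text{for all but at most }\delta n\text{ indices}. \tag{3.1}$$

*Proof.* Let $\phi_K=\min(\phi,K)$ and $\Psi_K(w)=E\phi_K(wZ)$. As $K\to\infty$, $\Psi_K\to\Psi$ uniformly on bounded intervals. Also $\Psi_K(w)\ge\Psi_2(w)\ge1$ for $K\ge2$ and all large $w$. Define $\theta>0$ by
$$2\theta=\min\{\Psi(1-\delta),\Psi(1+\delta),1\}-J.$$
We can then fix $K\ge2$ so that $\Psi_K\ge J-\theta\delta/4$ everywhere, and $\Psi_K(w)\ge J+\theta$ when $|w-1|>\delta$.

For $b\sim N(0,I)$, let $G_b$ be the empirical distribution function of the $w_i|u_i\cdot b|$. Its mean $G=EG_b$ is continuous. Apply Lemma 3.1 and Chebyshev's inequality at the quantiles of $G$ of orders $1/k,\dots,(k-1)/k$. If $p>16k^3$, some $b\ne0$ has $\sup|G_b-G|\le2/k$.

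Take the $s$ that Lemma 2.1 supplies for this $b$. Since $\phi_K$ has total variation $K+1$ on $[0,\infty)$,
$$\langle\Psi_K(sw_i)\rangle\le\Delta+2(K+1)/k.$$
The right side is at most $J+\theta\delta/2$ if $k$ is large and $\epsilon$ is then taken small; recall that $p\ge1/\epsilon$. The choice of $K$ now gives (3.1) for the lengths $sw_i$. ■

To deal with very long rows, put $\tilde w_i=\min(w_i,12)$ and
$$\phi_i(x)=\begin{cases}\phi(w_ix),&w_i\le12,\\ (12|x|/t-1)_+,&w_i>12.\end{cases}$$
These functions are even, nonnegative, uniformly Lipschitz and convex on $[0,\infty)$. They satisfy $\phi_i(x)\le\phi(w_ix)$, so Lemma 2.1 gives
$$\inf_{s>0}\langle\phi_i(s\,u_i\cdot b)\rangle\le\Delta\qquad(b\ne0). \tag{3.2}$$
Moreover
$$E\phi_i(\sigma Z)\ge J+c(\tilde w_i\sigma-1)^2\qquad(1/4\le\sigma\le4). \tag{3.3}$$
For $w_i\le12$ this follows from the properties of $\Psi$. For $w_i>12$ the left side is at least $3E|Z|/t-1>1>J$.

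The next lemma bounds the cost of replacing the infimum in (3.2) by the value at $s=1$.

**LEMMA 3.3.** *Assume (3.1) with $\delta\le1/10$. Let $b\sim N(\mu,\Sigma)$, where $|\mu|^2\le p$ and $I/8\preceq\Sigma\preceq8I$. Put $d(s)=E\langle\phi_i(s\,u_i\cdot b)\rangle$. Then*
$$d(1)\le\Delta+C/p+C\,d'(1)^2.$$

*Proof.* Write $z_i=u_i\cdot b$, $\mu_i=Ez_i$ and $\tau_i=t/\tilde w_i$. By isotropy, $\langle\mu_i^2\rangle\le1$. At least half of the rows therefore have both $|\mu_i|\le2$ and $|w_i-1|\le1/10$. Using (2.2) for these rows and convexity for the others, we get $d''\ge c_1$ on $[1/2,2]$ for an absolute $c_1>0$.

Let $D(s)=\langle\phi_i(sz_i)\rangle$. This is a convex function of $s\ge0$; let $D'$ be its right derivative. Lemma 3.1 gives $\operatorname{Var}D(1)+\operatorname{Var}D'(1)\le C/p$. Put
$$Q(s)=D'(s)-D'(1)-d'(s)+d'(1),\qquad 1/2\le s\le2.$$
The $i$th term of $D'(s)-D'(1)$ is bounded by 4, and it vanishes unless $|z_i|$ lies between $\tau_i$ and $\tau_i/s$. The density $f_i$ of $|z_i|$ satisfies $xf_i(x)\le C(1+|\mu_i|)$, so this event has probability at most $C(1+|\mu_i|)|s-1|$. By Lemma 3.1,
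$$EQ(s)^2\le C|s-1|/p. \tag{3.4}$$

For $s\in[1/2,2]$,
$$D(s)-D(1)\ge(s-1)D'(1)+\frac{c_1}2(s-1)^2+\int_1^sQ(r)\,dr.$$
Since $|Q(r)|\le c_1|r-1|/2+Q(r)^2/(2c_1|r-1|)$, it follows that
$$D(1)-\min_{[1/2,2]}D\le\frac{D'(1)^2}{c_1}+\int_{1/2}^2\frac{Q(r)^2}{2c_1|r-1|}\,dr.$$
By (3.4), the right side has expectation at most $C(d'(1)^2+1/p)$.

The minimum over $[1/2,2]$ is the global one unless $D'(1/2)>0$ or $D'(2)<0$. That event forces $|D'(1)|+|Q(1/2)|+|Q(2)|\ge c_1/2$, so its probability is at most $C(d'(1)^2+1/p)$. On it we use $d(1)\le C$ and
$$D(1)-\inf D\le D(1)\le d(1)+1+(D(1)-d(1))^2.$$
Altogether $E[D(1)-\inf D]\le C(d'(1)^2+1/p)$. Now apply (3.2). ■

*Proof of Theorem 3.1.* **Centered tests.** Let $b\sim N(0,\Sigma)$ with $I/2\preceq\Sigma\preceq3I/2$, and put $\sigma_i^2=u_i^\top\Sigma u_i$. A row with $|w_i-1|\le1/10$ contributes $w_i\sigma_i\Psi'(sw_i\sigma_i)$ to the average $d'(s)$. This is at most $-c$ at $s=1/2$ and at least $c$ at $s=2$. The contribution of any other row is bounded by $C$.

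We can therefore fix an absolute $\delta\le1/10$ such that (3.1) implies $d'(s)=0$ for some $s\in[1/2,2]$. Arrange (3.1) by Lemma 3.2; rescaling the design does not change $m_*$. Applying Lemma 3.3 to $sb$ and using (3.3), we obtain
$$J+c\,\langle(s\tilde w_i\sigma_i-1)^2\rangle\le\Delta+C/p. \tag{3.5}$$
This proves (i).

With $\Sigma=I$, (3.5) gives $\langle(s\tilde w_i-1)^2\rangle\le C\epsilon$. Replace each $w_i$ by $sw_i$, and redefine $\tilde w_i$ and $\phi_i$ accordingly. Since $|\min(sw,12)-1|\le3|s\min(w,12)-1|$, the new lengths satisfy
$$\langle\omega_i^2\rangle\le C\epsilon,\qquad\text{where }\omega_i=\tilde w_i-1. \tag{3.6}$$
For small $\epsilon_0$ this implies (3.1) again, so Lemma 3.3 and (3.5) remain available. We keep this normalization.

Now take $\Sigma=I+A/2$. Together, (3.5) and (3.6) give $\langle(s\sigma_i-1)^2\rangle\le C\epsilon$ for some $s\in[1/2,2]$. Hence the numbers $\sigma_i^2=1+u_i^\top Au_i/2$ have empirical variance at most $C\epsilon$. Since $\langle u_i^\top Au_i\rangle=\operatorname{tr}A/p$, this is (ii).

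**A two-stage test.** Let $g\sim N(0,I)$, and let $A=A(g)$ be measurable, symmetric and traceless, with $\|A\|\le1$. Given $g$, draw
$$b\sim N\big(g/2,\ \tfrac34I+\tfrac14A\big).$$
Let $d_g$ be the function $d$ for this conditional law. Put $\mu_i=u_i\cdot g/2$ and $\alpha_i=u_i^\top Au_i/4$. By (ii), $\langle\alpha_i^2\rangle\le C\epsilon$ for every $g$.

Define $U(w,x,v)=E\phi(w(x+\sqrt vZ))$. The heat equation gives
$$\partial_vU=\frac wt\big[\gamma_v(x-t/w)+\gamma_v(x+t/w)-\gamma_v(x)\big].$$
By this formula and (2.2), all second derivatives of $U$ in $(w,v)$ are bounded, uniformly in $x$, for $w\in[1/2,2]$ and $v\in[1/2,1]$. In that range we also have $|U|+|\partial_wU|\le C(1+|x|)$.

Let $U_i$ and $\dot U_i$ be the values of $U$ and $\partial_wU$ at $(1,\mu_i,3/4)$. The value of $\partial_vU$ there is $h_0(u_i\cdot g)$. For $w_i\in[1/2,2]$, the $i$th term of $d_g(s)$ is $U(sw_i,\mu_i,3/4+\alpha_i)$. Taylor's theorem yields
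$$d_g(1)=\langle U_i+\omega_i\dot U_i+\alpha_ih_0(u_i\cdot g)\rangle+O\big(\langle(1+|\mu_i|)\omega_i^2+\alpha_i^2\rangle\big),$$
$$d_g'(1)=\langle\dot U_i\rangle+O\big(\langle(1+|\mu_i|)|\omega_i|+|\alpha_i|\rangle\big).$$
The rows with $w_i\notin[1/2,2]$ are absorbed by the remainders, since for them $|\omega_i|\ge1/2$ and every term is $O(1+|\mu_i|)$.

Now $EU_i=\Psi(1)=J$ and $E\dot U_i=\Psi'(1)=0$, and the $\omega_i$ are not random. Lemma 3.1 gives $E\langle\dot U_i\rangle^2\le C/p$. Writing $H_0=\langle h_0(u_i\cdot g)u_iu_i^\top\rangle$ and using (3.6), we find
$$Ed_g(1)=J+\tfrac14E\operatorname{tr}(AH_0)+O(\epsilon),\qquad Ed_g'(1)^2\le C\epsilon. \tag{3.7}$$

Lemma 3.3 applies when $|g|^2\le4p$. When $|g|^2>4p$,
$$d_g(1)\le C(1+|g|/\sqrt p)\le C(|g|^2/p-1)^2,$$
and the last expression has mean $O(1/p)$. Hence $Ed_g(1)\le\Delta+C\epsilon\le J+C\epsilon$. By (3.7), $E\operatorname{tr}(AH_0)\le C\epsilon$.

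Finally choose $A=\frac12(\operatorname{sgn}H_0^\circ)^\circ$, where the sign is applied to the eigenvalues. Then $\operatorname{tr}(AH_0)=\frac12\|H_0^\circ\|_1$, which proves (iii). ■

*Remark.* Steering a random increment by a Hessian is reminiscent of the method of Subag (2021) for optimizing random polynomials. Here the design is arbitrary, and the information about the spectrum must be extracted from property (ii).

## 4. A Lower Bound on the Number of Observations

Properties (ii) and (iii) involve only the directions $u_i$. We now show that they cannot both hold unless $n$ is large.

**THEOREM 4.1.** *Let $u_1,\dots,u_n$ be unit vectors with $\langle u_iu_i^\top\rangle=I/p$, and let $\epsilon\ge1/p$. Suppose that*
$$\langle(u_i^\top Au_i-\operatorname{tr}A/p)^2\rangle\le\epsilon\quad\text{for all symmetric }A\text{ with }\|A\|\le1, \tag{4.1}$$
$$E\|\langle h_0(u_i\cdot g)u_iu_i^\top\rangle^\circ\|_1\le\epsilon\quad\text{for }g\sim N(0,I). \tag{4.2}$$
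*Then $\epsilon\ge c\sqrt{p/n}$.*

Since $p\le n$, we may assume that $\epsilon$ is below any given absolute constant, and hence that $p$ is large.

We first strengthen (4.1) on a subspace, using the noncommutative little Grothendieck inequality of Pisier (1978) and Haagerup (1985). It states the following. Let $\Lambda$ be a linear map from the complex $p\times p$ matrices, with the operator norm, into a Hilbert space. Then there are positive semidefinite matrices $R_1,R_2$ of trace one such that, for all $A$,
$$\|\Lambda(A)\|^2\le\|\Lambda\|^2\big(\operatorname{tr}R_1A^*A+\operatorname{tr}R_2AA^*\big).$$

**LEMMA 4.1.** *There is a subspace $V_0$ of dimension at least $p/2$ such that every symmetric $A$ with range in $V_0$ satisfies*
$$\langle(u_i^\top Au_i)^2\rangle\le(\operatorname{tr}A/p)^2+8\epsilon\|A\|_2^2/p.$$

*Proof.* Take $\Lambda(A)=(u_i^\top Au_i-\operatorname{tr}A/p)_i$, with the root mean square norm. It depends only on the symmetric part of $A$. Separating real and imaginary parts in (4.1) gives $\|\Lambda\|^2\le2\epsilon$.

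For real symmetric $A$ we therefore have $\|\Lambda(A)\|^2\le2\epsilon\operatorname{tr}RA^2$, where $R=\operatorname{Re}(R_1+R_2)$ is positive semidefinite with trace 2. Let $V_0$ be spanned by the eigenvectors of $R$ with eigenvalue at most $4/p$. ■

Next we remove the low Hermite coefficients of $h_0$. Let $Of(x)=Ef(x/2+\sqrt3Z/2)$. This operator multiplies the Hermite coefficient of degree $\ell$ by $2^{-\ell}$. Put
$$h=(I-O)(I-4O)h_0=(I-5O+4O^2)h_0.$$
By Jensen's inequality, (4.2) holds for $h$ with $10\epsilon$ on the right.

The function $h$ is even, bounded and smooth, with bounded derivatives. Its normalized Hermite coefficients $\hat h_\ell$ vanish unless $\ell$ is even and at least 4, and $\sum\ell\hat h_\ell^2=Eh'(Z)^2<\infty$. Since $h_0$ is not a polynomial, some $\hat h_\ell$ is nonzero. Let $\ell_0$ be the first such index; it is an absolute constant.

Put $k=[p/8]$, and choose orthogonal subspaces $V_1,V_2\subset V_0$, each of dimension $2k$. Write $P_V$ for the orthogonal projection on $V$. Let $a_i=P_{V_1}u_i$, and define
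$$f_i(g)=E[h(u_i\cdot g)\mid P_{V_1}g]=\eta_i(a_i\cdot g),\qquad \eta_i(x)=Eh\big(x+\sqrt{1-|a_i|^2}\,Z\big).$$
Then $Ef_i=0$ and $|\eta_i''|\le C$. Considering two standard normal vectors that agree on $V_1$ and are otherwise independent, we obtain
$$Ef_if_j=\sum_\ell\hat h_\ell^2(a_i\cdot a_j)^\ell,\qquad E\,\nabla f_i\cdot\nabla f_j=\sum_\ell\ell\,\hat h_\ell^2(a_i\cdot a_j)^\ell. \tag{4.3}$$

Lemma 4.1, applied to each $A=a_ja_j^\top$, gives
$$E\langle f_i\rangle^2\le Cn^{-2}\sum_{i,j}(a_i\cdot a_j)^4\le C(p^{-2}+\epsilon/p)\le C\epsilon^2.$$
This controls the trace of $\langle f_iu_iu_i^\top\rangle$. Its traceless part is controlled by (4.2) for $h$ and Jensen's inequality. Therefore
$$E\|\langle f_iu_iu_i^\top\rangle\|_1\le C\epsilon. \tag{4.4}$$

For a subspace $L\subset V_2$, put $v_i=P_Lu_i$ and define
$$H=\langle f_iv_iv_i^\top\rangle,\qquad\Gamma=\sum_{r=1}^p(\partial_rH)^2,\qquad\Theta(L)=\operatorname{tr}E\Gamma,\qquad\lambda(L)=\|E\Gamma\|,$$
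where $\partial_r=\partial/\partial g_r$. Also let
$$S_\ell=n^{-2}\sum_{i,j}(a_i\cdot a_j)^\ell(v_i\cdot v_j)^2.$$
By (4.3), $E\operatorname{tr}H^2=\sum\hat h_\ell^2S_\ell$ and $\Theta(L)=\sum\ell\hat h_\ell^2S_\ell$. For even $\ell$, all terms of $S_\ell$ are nonnegative, and $S_\ell$ is nonincreasing in $\ell$. Consequently
$$cS_{\ell_0}\le E\operatorname{tr}H^2\le\Theta(L)\le CS_{\ell_0}. \tag{4.5}$$

The key estimate says that if $\Theta(L)$ is large, a single direction carries a substantial part of it.

**LEMMA 4.2.** *There is an absolute $C_1$ such that, for every subspace $L\subset V_2$,*
$$\Theta(L)^2\le C_1\epsilon^2\big(\lambda(L)+\epsilon^2/p^2\big).$$

*Proof.* The Gaussian Poincaré inequality, applied entry by entry to a smooth bounded matrix function $K(g)$, reads
$$E\|K\|_2^2\le\|EK\|_2^2+E\sum_r\|\partial_rK\|_2^2. \tag{4.6}$$
We use it three times.

First take $K=Hz$ for a fixed vector $z$. Since $EH=0$, we get $0\preceq EH^2\preceq E\Gamma$, and hence $\|EH^2\|_2\le\|E\Gamma\|_2$.

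Next take $K=H^2$. Here
$$\sum_r\|\partial_r(H^2)\|_2^2\le4\operatorname{tr}(H^2\Gamma)\le\tfrac12\operatorname{tr}H^4+8\|\Gamma\|_2^2.$$
It follows that
$$E\operatorname{tr}H^4\le18\,E\|\Gamma\|_2^2. \tag{4.7}$$

Finally take $K=\Gamma$. Write $\Gamma=YY^\top$, where
$$Y=[\partial_1H,\dots,\partial_pH]=\langle\eta_i'(a_i\cdot g)\,v_i(a_i\otimes v_i)^\top\rangle.$$
Stacking $\partial_1Y,\dots,\partial_pY$ vertically produces the symmetric matrix
$$W=\langle\eta_i''(a_i\cdot g)\,(a_i\otimes v_i)(a_i\otimes v_i)^\top\rangle.$$
Its quadratic form at a $p\times p$ matrix $N$, regarded as a vector, is at most $C\langle(a_i^\top Nv_i)^2\rangle$ in absolute value. Now $a_i^\top Nv_i=u_i^\top Au_i$, where $A$ is the symmetric part of $P_{V_1}NP_L$. This $A$ has range in $V_0$ and satisfies $\|A\|_2\le\|N\|_2$. It is traceless because $V_1\perp L$. Lemma 4.1 thus gives $\|W\|\le C\epsilon/p$ for every $g$. Hence
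$$\sum_r\|\partial_r\Gamma\|_2^2\le4\|WY^\top\|_2^2\le C(\epsilon/p)^2\operatorname{tr}\Gamma.$$
Also $\|E\Gamma\|_2^2\le\lambda(L)\Theta(L)$. By (4.6) and (4.7),
$$E\operatorname{tr}H^4\le C\,\Theta(L)\big(\lambda(L)+\epsilon^2/p^2\big).$$

The matrix $H$ is a compression of the matrix in (4.4), so $E\|H\|_1\le C\epsilon$. Hölder's inequality for the eigenvalues gives
$$(E\operatorname{tr}H^2)^3\le(E\|H\|_1)^2\,E\operatorname{tr}H^4.$$
By (4.5) the left side is at least $c\,\Theta(L)^3$, and the lemma follows. ■

*Proof of Theorem 4.1.* We delete directions one at a time. Start from $L_0=V_2$. Given $L_j$, let $e\in L_j$ be a unit eigenvector of the corresponding $E\Gamma$ with eigenvalue $\lambda_j=\lambda(L_j)$, and put $L_{j+1}=L_j\cap e^\perp$. Compressing a symmetric matrix $K$ to $e^\perp$ lowers $\|K\|_2^2$ by at least $|Ke|^2$. Applying this to each $\partial_rH$ shows that $\Theta_j=\Theta(L_j)$ satisfies
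$$\Theta_{j+1}\le\Theta_j-\lambda_j.$$

Either $\Theta_k^2\le2C_1\epsilon^4/p^2$, or Lemma 4.2 gives $\lambda_j\ge\Theta_j^2/(2C_1\epsilon^2)$ for all $j<k$. In the second case,
$$\frac1{\Theta_{j+1}}-\frac1{\Theta_j}\ge\frac{\lambda_j}{\Theta_j^2}\ge\frac1{2C_1\epsilon^2},$$
so $\Theta_k\le2C_1\epsilon^2/k$. In both cases,
$$\Theta_k\le C\epsilon^2/p. \tag{4.8}$$

The spaces $V_1$ and $L_k$ each have dimension at least $p/9$. Apply (4.1) to their projections and use Chebyshev's inequality. For small $\epsilon$, at least half of the indices have both $|a_i|^2\ge1/10$ and $|P_{L_k}u_i|^2\ge1/10$. Keeping only the diagonal terms of $S_{\ell_0}$ in (4.5) gives
$$\Theta_k\ge cn^{-2}\sum_i|a_i|^{2\ell_0}|P_{L_k}u_i|^4\ge c/n.$$
Comparison with (4.8) proves the theorem. ■

*Remark.* Bounding a nonnegative double sum by its diagonal is a classical device, used for example by Welch (1974). Bourgain, Lindenstrauss and Milman (1989) use related harmonic estimates for zonotopes. Inequality (4.7) is a simple case of the matrix moment bounds that follow from a Poincaré inequality; see Huang and Tropp (2021).

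*Proof of Theorem 1.1.* The lower bound is Theorem 2.1. For the upper bound, first consider an isotropic design with $m_*\ge1$, and define $\Delta$ and $\epsilon$ as in Section 3. We have
$$\Delta-J\ge-C/p\qquad\text{and}\qquad\epsilon\ge c\sqrt{p/n}.$$
If $\epsilon\le\epsilon_0$, these follow from Theorem 3.1 and from Theorem 4.1 with $C\epsilon$ in place of $\epsilon$. If $\epsilon>\epsilon_0$, the second is trivial, and the first holds because $\Delta>J$ or $p<1/\epsilon_0$.

The first inequality gives $\epsilon\le\Delta-J+C/p$. Combining this with the second and with $\Delta-J=2(\kappa-m_*/n)$, we get
$$m_*\le n\big(\kappa-c\sqrt{p/n}\big)+Cn/p. \tag{4.9}$$
We may take $c\le\kappa$, and then (4.9) also holds when $m_*=0$.

For a general design we use the existence theorem for Tyler's scatter matrix, also known as Forster's position (Kent and Tyler (1988), Dümbgen and Tyler (2005); see also Forster (2002)). Suppose that $n'$ nonzero vectors are given in $\mathbf R^q$, and that each subspace of dimension $r$, $0<r<q$, contains fewer than $n'r/q$ of them. The theorem states that some invertible linear map makes them an isotropic design. Such a map does not change $m_*$.

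For a nonzero subspace $V\subset\mathbf R^p$, let $n(V)$ count the rows not orthogonal to $V$. Among the subspaces minimizing $n(V)/\dim V$, choose one of least dimension $q$, and put $n'=n(V)$. Then $n'/q\le n/p$. Project the rows on $V$ and discard the zero projections. This gives an $n'\times q$ design $X'$ of rank $q$. Restricting (1.1) to $b\in V$ shows that $m_*(X)\le m_*(X')$.

Suppose that a subspace of $V$ of dimension $r$, $0<r<q$, contained at least $n'r/q$ rows of $X'$. Its orthogonal complement in $V$ would then be a minimizer of smaller dimension, which is impossible. So $X'$ can be made isotropic, and (4.9) gives
$$m_*(X)\le n'\big(\kappa-c\sqrt{q/n'}\big)+Cn'/q\le n\big(\kappa-c\sqrt{p/n}\big)+Cn/p.\qquad■$$

*Proof of the Corollary.* If $n\le c_0p^3$, then $n/p\le\sqrt{c_0}\sqrt{np}$. For small $c_0$, part (i) follows from (1.2) and Theorem 2.1.

By (1.2), the inequality $m(n,p)\ge(\kappa-\eta)n$ requires $c\sqrt{p/n}\le\eta+C/p$, and it is implied by $C\sqrt{p/n}\le\eta+c/p$. This proves (ii). ■

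## 5. Conclusion

The guarantees of HJKP for $l_1$-type estimators depend on the design, and Theorem 1.1 shows how much can be gained by choosing it well. For $n$ below a small constant multiple of $p^3$, every design falls short of $\kappa n$ by at least a constant multiple of $\sqrt{np}$. Neither design-based weights nor another even convex loss can close this gap, and a random design loses only the same order. The fraction $\kappa$ itself first becomes attainable at a sample size of order $p^3$. The same bounds describe the greatest neighborliness of a centrally symmetric polytope of dimension $n-p$ with $2n$ vertices.

Some restriction on the loss is necessary. Mizera and Müller (1999) showed that M-estimators with slowly varying loss can attain the highest equivariant breakdown point at fixed designs.

We have not determined the best constants in (1.2). In particular, the theorem does not give the sign of $m(n,p)-\kappa n$ when $n$ is comparable to $p^3$. Nor does it decide whether a structured design can improve on the Gaussian coefficient of $\sqrt{np}$.
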